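# The Optimal Smoothness of Convex Surrogates for the Schatten-$p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schatten-$p$ norm can be written as a minimum of convex, differentiable penalties on factor matrices. However, many algorithms need Lipschitz gradients, Hessians or higher derivatives, and it has not been known how many factors these cost. In this paper, we determine that number for every $p>0$ and every integer order of smoothness $s\ge2$. Our lower bounds cover all coercive convex regularizers and all polynomial parametrizations, of any finite width. With $\lceil 2/p\rceil+k$ factors, $k=0,1,2,3,4,\dots$, the best order that can be guaranteed for all $p$ is exactly $2,4,12,84,3612,\dots$. For a $C^\infty$ convex surrogate, the least number of factors equals the least number of unit fractions that sum to $2/p$. In particular, no such surrogate exists for irrational $p$. In contrast, $\lceil 2/p\rceil$ factors always suffice without convexity. We also show that missing factors can be replaced approximately by width, and we determine the order of the width required.

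## Introduction

Low rank recovery is often formulated as
$$\min_X f(X)+\lambda R_p(X),\qquad R_p(X)=\frac1p\|X\|_{S_p}^p=\frac1p\sum_l\sigma_l^p(X),$$
where $f$ is a loss and the $\sigma_l(X)$ are the singular values of $X\in\mathbb R^{m\times n}$. For $0<p<1$ the regularizer is neither convex nor differentiable. Xu, Lin and Zha (2017), and independently Shang, Liu and Cheng (2016), proved that
$$R_p(X)=\min_{X=X_1\cdots X_I}\ \sum_{i=1}^I R_{p_i}(X_i)\qquad\text{whenever}\quad\frac1p=\sum_{i=1}^I\frac1{p_i}.\tag{1}$$
Taking $I=\lfloor1/p\rfloor+1$ and $p_i=Ip$ makes every term convex and differentiable. These exponents lie between $1$ and $2$, so the gradients are not Lipschitz.

Several other variational forms are known. Fan et al. (2019) and Giampouras et al. (2020) penalize the columns of two factors. This avoids the SVD, but the penalties are in general non-smooth. Quadratic penalties on $I$ factors are $C^\infty$, but give only $p=2/I$; see Hoff (2017) for vectors. Kolb et al. (2026) reach further exponents through non-polynomial powers. Their standing requirement is one continuous derivative, and they leave open which regularizers admit a smooth variational form.

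These works give constructions. They do not say whether some other convex regularizer, or wider factors, could be smoother than (1). Our contributions are as follows:

(a) We characterize the triples $(p,I,s)$ for which a convex surrogate with $I$ factors and smoothness of order $s$ exists. No convex regularizer improves on the best choice of exponents in (1) (see Theorem 1).

(b) We find the exact smoothness guaranteed by each additional factor (see Theorem 2), and the exact number of factors needed for $C^\infty$ or polynomial regularizers (see Corollary 1).

(c) We show that the obstruction disappears without convexity (see Proposition 2). It remains for orthogonally invariant norms that are smooth only away from the origin (see Proposition 3).

(d) When there are too few factors for an exact convex polynomial surrogate, we give matching upper and lower bounds on the width of an approximate one (see Theorem 3).

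## Notations and Background

Fix $1\le d\le\min\{m,n\}$. For an integer $s\ge2$, a function is **$s$-smooth** if its derivatives up to order $s-1$ exist and are locally Lipschitz. Thus $s=2$ means a locally Lipschitz gradient, and $s=3$ a locally Lipschitz Hessian. Every $C^s$ function is $s$-smooth. By $\infty$-smooth we mean $C^\infty$. A unit fraction is the reciprocal of a positive integer, and repetitions are allowed in sums. The letters $c,C$ denote positive constants that may change between lines.

**Definition 1 (Models and Surrogates).** A *model with $I$ factors and $N$ variables* consists of

- a polynomial map $P:\mathbb R^N\to\mathbb R^{m\times n}$ of degree at most $I$, with $P(0)=0$;
- a continuous coercive function $g:\mathbb R^N\to[0,\infty)$, with $g(0)=0$.

It induces the regularizer
$$\Omega(X)=\min\{g(z):P(z)=X\},$$
where $\min\emptyset=+\infty$. The model is *convex*, or *$s$-smooth*, if $g$ is. It is a *surrogate* for $R_p$ if $\Omega\ge R_p$, with equality on matrices of rank at most $d$.

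For a surrogate, the conditions at $0$ can always be arranged by translating $z$. The definition allows arbitrary inner dimensions, tied factors, skip connections, Hadamard products and auxiliary variables. The function $g$ may couple the factors and need not have any symmetry.

Our lower bounds need much less than an exact identity. Put
$$K_\epsilon=\{z:g(z)\le\epsilon\},\qquad \rho(\epsilon)=\max_{z\in K_\epsilon}\|P(z)\|_F.$$
A model has **exponent $p$** if $\rho(\epsilon)=\epsilon^{1/p+o(1)}$ as $\epsilon\to0$. Every surrogate for $R_p$ has exponent $p$, even if its defining relations hold only up to constant factors. So does any model that induces the entrywise $\ell_p$ penalty.

We use the following standard facts.

**Lemma 1.** If $f\in C^k(\mathbb R)$, then $H\mapsto\operatorname{tr}f(H)$ is $C^k$ on symmetric matrices. The function $R_q$ is convex for $q\ge1$, a polynomial for even integers $q$, of class $C^s$ for $q>s$, and $s$-smooth for $q=s$.

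All proofs are in the Supplementary Material.

## Optimal Smoothness for Schatten-$p$ Surrogates

We first restate (1) in this language.

**Proposition 1 (Multi-Schatten Surrogate; Xu, Lin and Zha 2017).** Let $1/p=\sum_{i=1}^I1/p_i$ with all $p_i>0$. Then $P=X_1\cdots X_I$, with inner dimensions $d$, and $g=\sum_iR_{p_i}(X_i)$ form a surrogate for $R_p$. The minimum is attained by factors with $\sigma_l(X_i)=\sigma_l(X)^{p/p_i}$.

For $I=1$ we read this as $X_1=X$. Our main theorem is a converse.

**Theorem 1 (Characterization of Smooth Convex Surrogates).** Let $p>0$, and let $I\ge1$ and $s\ge2$ be integers. The following are equivalent:

(a) Some convex $s$-smooth model with $I$ factors has exponent $p$.

(b) $R_p$ has a convex $s$-smooth surrogate with $I$ factors.

(c) $1/p$ is a sum of at most $I$ numbers $1/p_i$, where each $p_i$ is a positive even integer or a real number at least $s$.

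The key step is to show that small sublevel sets have only even exponents, apart from directions that are flat to order $s$.

**Lemma 2.** Let $g$ be the regularizer of a convex $s$-smooth model, with $s<\infty$. There are linear coordinates $z_1,\dots,z_N$ and integers $r_i$, each equal to $s$ or even with $2\le r_i<s$, such that for $0<\epsilon\le1$:

(i) If $|z_i|\le c\epsilon^{1/r_i}$ for all $i$, then $z\in K_\epsilon$.

(ii) If $z\in K_\epsilon$, then $|z_i|\le C\epsilon^{1/r_i}$ for all $i$ with $r_i<s$.

For $C^\infty$ convex functions that vanish to finite order on every line, this description is due to Schulz (1991); see also Bruna, Nagel and Wainger (1988). We must also allow finite smoothness and flat directions. A sublevel set can be very long in a flat direction, and (ii) says that this does not enlarge it in the other coordinates. Kiselman (1986) studied the related loss of smoothness under projection of convex bodies.

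Let $I_s(p)$ be the least number of factors in a convex $s$-smooth surrogate for $R_p$, or $+\infty$ if there is none. Theorem 1 gives $I_2(p)=\lceil2/p\rceil$. To describe the effect of further factors, define
$$t_0=1,\qquad t_{k+1}=t_k(t_k+1).$$
The numbers $t_k+1=2,3,7,43,\dots$ form Sylvester's sequence, and $2t_k=2,4,12,84,3612,\dots$.

**Theorem 2 (Sharp Smoothness Thresholds).** Let $k\ge0$.

(a) For every $p>0$, $R_p$ has a convex $C^{2t_k}$ surrogate with $\lceil2/p\rceil+k$ factors.

(b) Suppose that, for some integer $M\ge1$,
$$M-\frac1{t_k(2t_k+1)}<\frac2p<M.$$
Then no convex $(2t_k+1)$-smooth model with $\lceil2/p\rceil+k$ factors has exponent $p$.

For example, if $2/3<p<3/4$, three factors give a convex $C^2$ surrogate. However, no convex three-factor surrogate of any width has a locally Lipschitz Hessian. Letting $s\to\infty$ in Theorem 1, we obtain:

**Corollary 1 (Infinitely Smooth Surrogates).** $I_\infty(p)$ is the least number of unit fractions with sum $2/p$. When it is finite, it is attained by a convex polynomial regularizer. If $p$ is irrational, no convex $C^\infty$ model has exponent $p$.

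The statement that $I_\infty(j/2)\le3$ for all integers $j\ge2$ is therefore exactly the Erdős–Straus conjecture. A recent preprint (OpenAI 2026; see also Bloom and van Doorn 2026) proves that every fraction in $(0,1)$ with large denominator $b$ is a sum of $O(\log\log b)$ unit fractions. With that result, $I_\infty(p)\le2/p+O(\log\log b)$ when $2/p$ has denominator $b$. Theorem 2(b), applied to $2/p=M-1/b$, shows that this excess is necessary. None of our proofs depends on these preprints.

Convexity is the source of these restrictions.

**Proposition 2 (Non-Convex Surrogates).** For every $p>0$, $R_p$ has a $C^\infty$ surrogate with $\lceil2/p\rceil$ factors, using one auxiliary matrix. No $2$-smooth model with fewer factors has exponent $p$.

Theorem 1 examines the regularizer near its minimum. For invariant norms, the same obstruction occurs near rank-one matrices. It cannot be avoided by raising the norms to other powers.

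**Proposition 3 (Norms Smooth Away from the Origin).** Let $d\ge2$. Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(I)}$ be orthogonally invariant norms on the factor spaces of Proposition 1, each $s$-smooth away from $0$. If
$$\|X\|_{S_p}=\min_{X=X_1\cdots X_I}\prod_i\|X_i\|_{(i)}$$
for all $X$ of rank at most $d$, then condition (c) of Theorem 1 holds.

## Approximation by Convex Polynomials

Polynomial regularizers need no SVD, and in computation one needs accuracy only over a finite range of scales. Call a model a **$(\Delta,\kappa)$-approximation** if $\Omega\ge R_p$ everywhere and
$$\Omega(X)\le\Delta R_p(X)\quad\text{whenever }\operatorname{rank}X\le d\text{ and }1/\kappa\le\|X\|_{S_p}\le1.$$
Define $M$ and $q\ge2$ by
$$M=\lceil2/p\rceil,\qquad \frac1p=\frac{M-1}2+\frac1q.\tag{2}$$

**Theorem 3 (Optimal Width).** Fix $m,n,d,p$, an integer $I$ with $M\le I<I_\infty(p)$, an even integer $D>q$, and $\Delta_0>1$. Let $\Delta\ge\Delta_0$ and $\kappa\ge2$. Among $(\Delta,\kappa)$-approximations with $I$ factors whose regularizer is a convex polynomial of degree at most $D$, the least number of variables is
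$$\Theta\!\left(1+\frac{\log\kappa}{\log\Delta}\right).$$
The constants depend only on the fixed parameters. The lower bound holds for every $I<I_\infty(p)$ and every even $D$.

For the upper bound, we write one factor as a sum of matrices, each serving one scale. This is a discrete form of the real interpolation method of Lions and Peetre (Bergh and Löfström 1976).

The lower bound needs a version of Lemma 2 whose constants depend on neither $g$ nor $N$. Let $\mathcal E=\{1/2,1/4,1/6,\dots,1/D\}$.

**Lemma 3.** There are $L,C$, depending only on $D$, with the following property. Let the regularizer $g$ of a model with $N$ variables be a convex polynomial of degree at most $D$, and let $\ell\ge L$. Then every interval of length $(ND+1)\ell$ contains a subinterval $[a,a+\ell]$ on which
$$C^{-1}\sum_{\theta\in\mathcal E}e^{-\theta(\tau-a)}Q_\theta\ \subseteq\ K_{e^{-\tau}}\ \subseteq\ C\sum_{\theta\in\mathcal E}e^{-\theta(\tau-a)}Q_\theta\qquad(a\le\tau\le a+\ell).$$
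Here the $Q_\theta$ are compact sets that do not depend on $\tau$ and are closed under multiplication by scalars in $[-1,1]$.

Its proof is modelled on exponential dichotomies for linear differential equations (Coppel 1978).

## Examples

The table lists exact values of $I_s(p)$, obtained from Theorem 1 and Corollary 1.

| $p$ | $s=2$ | $s=3$ | $s=4$ | $s=6$ | $s=12$ | $s=\infty$ |
|---|---|---|---|---|---|---|
| $9/10$ | 3 | 3 | 3 | 3 | 4 | 4 |
| $3/4$ | 3 | 3 | 4 | 4 | 4 | 4 |
| $7/10$ | 3 | 4 | 4 | 5 | 5 | 5 |
| $1/\sqrt2$ | 3 | 4 | 4 | 4 | 5 | $\infty$ |

For $p=7/10$, the exponents $(2,2,4,6,84)$ give a convex polynomial surrogate. Four factors cannot give one. An expansion of $20/7$ into at most four unit fractions must contain exactly two ones. The other terms would have to sum to $6/7$, but two unit fractions with sum below $1$ have sum at most $5/6$.

## Conclusions

For every integer order $s\ge2$, the surrogates of Xu, Lin and Zha, with suitably chosen exponents, use the fewest factors possible among all convex models. The guaranteed smoothness grows doubly exponentially in the number of extra factors. Infinite smoothness is possible exactly for rational $p$. With convex polynomials of fixed degree, width replaces missing factors only over a finite range of scales, at logarithmic cost. We have not determined the thresholds for fractional Hölder orders.

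# Supplementary Material

## Proofs

We repeatedly use equivalence of norms in the following form.

**(E)** For polynomials of bounded degree in a fixed number of variables, the largest coefficient and the maximum over a fixed cube are comparable in norm.

### Proof of Lemma 1

Let $f$ be a polynomial, $H=\operatorname{diag}(\lambda_i)$, and $E$ symmetric. The Daleckii–Krein formula gives
$$\frac{d^k}{dt^k}\operatorname{tr}f(H+tE)\Big|_{t=0}=(k-1)!\sum_{i_1,\dots,i_k}f'[\lambda_{i_1},\dots,\lambda_{i_k}]\,E_{i_1i_2}\cdots E_{i_ki_1},$$
where the brackets denote divided differences. By the mean value theorem for divided differences and polarization, the $k$-th derivative of $\operatorname{tr}f$ at $H$ has norm at most $C\max_{|x|\le\|H\|_2}|f^{(k)}(x)|$. Polynomial approximation in $C^k$ extends both the differentiability and this bound to $f\in C^k$.

Next, $R_q(X)=\operatorname{tr}|H|^q/(2q)$ for $H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Hence $R_q\in C^s$ for $q>s$. As $q\downarrow s$, the derivatives of order at most $s$ stay locally uniformly bounded, so $R_s$ is $s$-smooth by the Arzelà–Ascoli theorem. For even $q$ we have $R_q(X)=\operatorname{tr}\big((X^TX)^{q/2}\big)/q$. For $q\ge1$, $R_q$ is an increasing convex function of a norm. ∎

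### Proof of Lemma 2

Define the order of $v\in\mathbb R^N$ as the largest integer $r\le s$ such that $g(tv)=O(|t|^r)$ as $t\to0$. Since $\nabla g(0)=0$, the order is at least $2$. If it is $r<s$, then Taylor's theorem gives $g(tv)=at^r+O(|t|^{r+1})$ with $a\ne0$. As $g\ge0$, this $r$ is even.

The set $F_r$ of vectors of order at least $r$ is a subspace, because
$$0\le g(t(u+v))\le\tfrac12g(2tu)+\tfrac12g(2tv).$$
Choose $V_r$ with $F_r=V_r\oplus F_{r+1}$ for $2\le r<s$, and put $V_s=F_s$. Every nonzero vector in $V_r$ has order $r$. Take a basis $e_1,\dots,e_N$ with $e_i\in V_{r_i}$, and let $z_i$ be the coordinates in this basis. For small $z$,
$$g(z)\le\frac1N\sum_ig(Nz_ie_i)\le C\sum_i|z_i|^{r_i}.$$
This proves (i).

We prove (ii) by induction on the order. Fix an even $r<s$ with $V_r\ne0$, and assume (ii) for the coordinates with $r_i<r$. Fix a nonzero $v\in V_r$; constants may depend on $v$. Since $r\le s-1$,
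$$\nabla g(tv)=\sum_{j=1}^{r-1}t^jb_j+O(|t|^r),\qquad |t|\le1,$$
for some vectors $b_j=b_j(v)$. Pair this with $v$ and integrate in $t$. As $v$ has order $r$, we get
$$\langle b_j,v\rangle=0\quad(j<r-1),\qquad\langle b_{r-1},v\rangle\ne0.\tag{3}$$
Convexity and (3) give
$$\langle\nabla g(tv),z\rangle\le g(z)-g(tv)+\langle\nabla g(tv),tv\rangle\le g(z)+C|t|^r.$$
Because $K_1$ is bounded, it follows that
$$\sum_{j=1}^{r-1}\sum_i t^j\langle b_j,e_i\rangle z_i\le C\epsilon\qquad\text{for }z\in K_\epsilon,\ |t|\le\epsilon^{1/r},\ \epsilon\le1.\tag{4}$$

First apply (4) to $z=\pm c\epsilon^{1/r_i}e_i$, which lies in $K_\epsilon$ by (i), and to $t=u\epsilon^{1/r}$ with $|u|\le1$. Then (E), in the variable $u$, gives $\epsilon^{j/r+1/r_i}|\langle b_j,e_i\rangle|\le C\epsilon$. Letting $\epsilon\to0$, we find
$$\langle b_j,e_i\rangle=0\qquad\text{whenever }j/r+1/r_i<1.\tag{5}$$

Now take any $z\in K_\epsilon$ and $t=\pm\epsilon^{1/r}$ in (4). By (5) and the induction hypothesis, every term with $r_i<r$ is $O(\epsilon)$. By (5), a term with $r_i\ge r$ vanishes unless $r_i=r$ and $j=r-1$. Since $r-1$ is odd, the two signs of $t$ give
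$$|\langle b_{r-1}(v),z^{(r)}\rangle|\le C\epsilon^{1/r},$$
where $z^{(r)}$ is the $V_r$-component of $z$. By (3), no nonzero vector of $V_r$ is annihilated by all the functionals $\langle b_{r-1}(v),\cdot\rangle$ with $v\in V_r\setminus\{0\}$. So finitely many of them span the dual of $V_r$. Hence $\|z^{(r)}\|\le C\epsilon^{1/r}$, which completes the induction. ∎

### Proof of Theorem 1

Proposition 1 and Lemma 1 give (c)⇒(b). For a surrogate, $\rho(\epsilon)$ is comparable to $\epsilon^{1/p}$, which gives (b)⇒(a).

Assume (a), so that $P\ne0$. Expand $P$ in the coordinates of Lemma 2. For each monomial $z^\nu$ with a nonzero coefficient, put
$$a(\nu)=\sum_{i:\,r_i<s}\frac{\nu_i}{r_i},\qquad b(\nu)=\sum_{i:\,r_i=s}\nu_i.$$
Choose $\nu$ minimizing $a(\nu)$, and write $a,b$ for its values. Lemma 2(ii) and the boundedness of $K_1$ give $\rho(\epsilon)\le C\epsilon^a$. Applying (E) on the box of Lemma 2(i), rescaled to a cube, gives $\rho(\epsilon)\ge c\epsilon^{a+b/s}$. Therefore
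$$a\le1/p\le a+b/s.$$
The number $a$ is a sum of at most $I-b$ reciprocals of even integers. If $a=1/p$, then (c) holds. Otherwise $b\ge1$, and we add $b$ exponents, each equal to $b/(1/p-a)\ge s$. ∎

### Proof of Theorem 2

(a) If $2/p$ is an integer, take all $p_i=2$. Otherwise write $2/p=M-1+x_0$ with $0<x_0<1=1/t_0$, and expand $x_0$ greedily. If $0<x_l<1/t_l$, put $a_l=\lceil1/x_l\rceil\ge t_l+1$. Then
$$0\le x_{l+1}:=x_l-\frac1{a_l}<\frac1{a_l(a_l-1)}\le\frac1{t_{l+1}}.$$
Stop after $k$ steps, or earlier if the remainder vanishes. Use $M-1$ exponents equal to $2$, together with the exponents $2a_l$. If a remainder $x_k>0$ is left, also use the exponent $2/x_k>2t_k$. There are at most $M+k$ exponents, and Proposition 1 and Lemma 1 apply.

(b) We need the following claim: *a sum of $M-1+l$ unit fractions, $l\ge0$, that is less than $M$ is at most $M-1/t_l$.* For $M=1$ this is due to Curtiss (1922). The argument of Soundararajan (2005) works for every $M$, and we repeat it.

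Let $b_1\le b_2\le\cdots$ consist of $M-1$ ones followed by $t_0+1,t_1+1,\dots$. For $j=M-1+l$ we have
$$\prod_{i\le j}b_i=t_l,\qquad\sum_{i\le j}\frac1{b_i}=M-\frac1{t_l}.$$
Let $a_1\le\dots\le a_j$ be positive integers with $\sum_i1/a_i<M$. We show by induction on $j$ that $\sum_{i\le j}1/a_i\le\sum_{i\le j}1/b_i$. This is clear for $j\le M-1$, so let $j\ge M$.

If $\prod_{i\le j}a_i\le\prod_{i\le j}b_i$, the inequality follows from $\sum_i1/a_i\le M-1/\prod_ia_i$. Otherwise let $h$ be the largest index with $a_h\cdots a_j\ge b_h\cdots b_j$. By maximality, $a_h\cdots a_i\ge b_h\cdots b_i$ for all $h\le i\le j$. For decreasing positive sequences, domination of all partial products implies domination of the sums (Bhatia 1997, Chapter II). Hence $\sum_{i=h}^j1/a_i\le\sum_{i=h}^j1/b_i$. The induction hypothesis handles the first $h-1$ terms, and the claim follows.

Now put $s=2t_k+1$ and suppose that the model in (b) exists. By Theorem 1, $2/p$ is a sum of $j$ unit fractions and at most $M+k-j$ numbers in $(0,2/s]$. Put $l=\max\{0,j-M+1\}\le k+1$. Then
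$$M-\frac2p\ge\frac1{t_l}-\frac{2(k+1-l)}s.$$
This follows from the claim when $j\ge M-1$, and from $2/s<1$ when $j<M-1$.

If $l=k+1$, the right side is $1/t_{k+1}\ge1/(t_ks)$. If $l\le k$, then $t_k/t_l\ge2^{k-l}\ge k+1-l$, so the right side is at least
$$(k+1-l)\left(\frac1{t_k}-\frac2s\right)\ge\frac1{t_ks}.$$
Both cases contradict the assumption on $p$. ∎

### Proof of Corollary 1

Let $A$ be the set of sums of $I$ elements of $\{0,1/2,1/4,1/6,\dots\}$. This set is compact. If a convex $C^\infty$ model with $I$ factors has exponent $p$, then Theorem 1 gives $\operatorname{dist}(1/p,A)\le I/s$ for every $s$. So $1/p\in A$, that is, $2/p$ is a sum of at most $I$ unit fractions. Conversely, if $2/p=\sum_i1/a_i$, take $p_i=2a_i$ in Proposition 1. ∎

### Proof of Proposition 2

Take $M,q$ from (2). The function $R_q$ is $2$-smooth and homogeneous, so its gradient is $Cr^{q-2}$-Lipschitz on the ball of radius $r$. Hence, for large $C$, the function
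$$G(W,Y)=R_q(Y)+\langle\nabla R_q(Y),W-Y\rangle+C\big(1+\|W\|_F^2+\|Y\|_F^2\big)^{\lceil q\rceil}\|W-Y\|_F^2$$
satisfies $G(W,Y)\ge R_q(W)+\|W-Y\|_F^2$, with equality at $Y=W$.

Let $f_1(u)=e^{-1/u}$ and $f_2(u)=u^{q/2-1}e^{-(q-1)/u}$ for $u>0$, and let both be zero for $u\le0$. Put $\Psi(Z)=Zf_1(Z^TZ)$. This map keeps the singular vectors and replaces each $\sigma>0$ by $\sigma e^{-1/\sigma^2}$, so it is onto and proper. Moreover,
$$\nabla R_q(\Psi(Z))=Zf_2(Z^TZ),\qquad R_q(Y)=\langle\nabla R_q(Y),Y\rangle/q.$$
Each map $H\mapsto f_i(H)$ is the gradient of a trace function, so it is $C^\infty$ by Lemma 1. Thus $G(W,\Psi(Z))$ is $C^\infty$ and coercive, and its minimum over $Z$ is $R_q(W)$. By Proposition 1, the required surrogate is
$$P=X_1\cdots X_{M-1}W,\qquad g=\tfrac12\sum_{i<M}\|X_i\|_F^2+G(W,\Psi(Z)).$$

Conversely, a $2$-smooth model has $g(z)\le C\|z\|^2$ near $0$. If $P\ne0$, then (E) gives $\rho(\epsilon)\ge c\epsilon^{I/2}$ for small $\epsilon$. So exponent $p$ requires $I\ge2/p$. ∎

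### Proof of Proposition 3

Let $E(x)$ be the matrix of the appropriate size with diagonal $(1,x,0,\dots)$ and zeros elsewhere. Invariant norms are monotone in the singular values. So for $X_i\ne0$ and $x_i=\sigma_2(X_i)/\sigma_1(X_i)$,
$$\|X_i\|_{(i)}\ge\sigma_1(X_i)\|E(x_i)\|_{(i)}\ge\sigma_1(X_i)\|E(0)\|_{(i)}.$$
The assumed identity at $X=E(0)$ then gives $\prod_i\|E(0)\|_{(i)}=1$. Rescale the norms so that each of these numbers is $1$. Consider the scalar model
$$P(x)=x_1\cdots x_I,\qquad g(x)=\sum_i\big(\|E(x_i)\|_{(i)}-1\big).$$
It is convex and $s$-smooth, since $E(x_i)$ is never zero. By Theorem 1, it suffices to show that it has exponent $p$.

The factorization $E(P(x))=\prod_iE(x_i)$ gives $(1+|P(x)|^p)^{1/p}\le e^{g(x)}$. Hence $\rho(\epsilon)\le C\epsilon^{1/p}$ for $\epsilon\le1$.

For the reverse bound, take an optimal factorization of $E(t)$, where $0<t<1$. Define $x_i$ as above, and put $A=\prod_i\sigma_1(X_i)\ge1$. Then
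$$A\,(1+g(x))\le\prod_i\|X_i\|_{(i)}=(1+t^p)^{1/p}.$$
So $A\le2^{1/p}$ and $g(x)\le Ct^p$. Since $\sigma_1\sigma_2$ is submultiplicative, $t\le A^2P(x)$. Thus $\rho(\epsilon)\ge c\epsilon^{1/p}$ for small $\epsilon$. ∎

### Proof of Lemma 3

All constants in this proof depend only on $D$.

*Step 1: a gauge for the sublevel sets.* Write $g=\sum_{k=2}^Dg_k$ in homogeneous parts. We have $0\le g(tz)\le g(z)$ for $t\in[0,1]$, so (E) gives $|g_k(z)|\le Cg(z)$. Also
$$g(z)\le g(z)+g(-z)=2\sum_{k\text{ even}}g_k(z).$$
Define
$$|z|_\tau=\max_{k\text{ even}}\big(e^\tau|g_k(z)|\big)^{1/k}.$$
This is continuous and absolutely homogeneous in $z$. By coercivity it is positive for $z\ne0$. The two estimates above give
$$\{|z|_\tau\le1/C\}\subseteq K_{e^{-\tau}}\subseteq\{|z|_\tau\le C\}.\tag{6}$$
The gauge of the convex set $K_{e^{-\tau}}$ is subadditive. So there is a constant $A\ge1$ with $|\sum_iz_i|_\tau\le A\sum_i|z_i|_\tau$ for all finite sums.

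For $z\ne0$, the function $\tau\mapsto\log|z|_\tau$ is convex and piecewise linear, with slopes in $\mathcal E$. Call its right derivative the *rate* of $z$ at $\tau$.

*Step 2: slow and fast subspaces.* Fix $\theta\in\mathcal E$. Call a nonzero vector *slow* at $\tau$ if its rate is at most $\theta$, and *fast* otherwise. Call a subspace slow or fast if all its nonzero vectors are. Let $\alpha_\theta(\tau)$ and $\beta_\theta(\tau)$ be the largest dimensions of a slow and of a fast subspace at $\tau$. Then $\alpha_\theta$ is nonincreasing and $\beta_\theta$ is nondecreasing.

The integer $\sum_\theta(\beta_\theta-\alpha_\theta)$ is therefore nondecreasing, and it lies in $[-ND/2,ND/2]$. Divide the given interval into $ND+1$ equal parts. On one of them, $[a,b]$ with $b=a+\ell$, all the $\alpha_\theta$ and $\beta_\theta$ are constant.

Choose $S_\theta$ slow at $b$ with dimension $\alpha_\theta$, and $U_\theta$ fast at $a$ with dimension $\beta_\theta$. They are slow and fast, respectively, on all of $[a,b]$, so their intersection is zero. We claim that, if $L$ is large enough,
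$$\mathbb R^N=S_\theta\oplus U_\theta.\tag{7}$$

Put $\gamma=1/D^2$ and $[z]_\tau=e^{-(\theta+\gamma)\tau}|z|_\tau$. Distinct elements of $\mathcal E$ differ by at least $2\gamma$. So the slope of $\log[z]_\tau$ lies in $[-1,-\gamma]$ when $z$ is slow, and in $[\gamma,1]$ when $z$ is fast. Define $h$ by $e^{\gamma h}=2A^2$, and take $L\ge h$ with $e^{\gamma L}>2A+e^h$.

Suppose that (7) fails. Take a coset of $S_\theta+U_\theta$ that does not contain $0$. Let $\mu_a,\mu_b>0$ be the minima of $[\cdot]_a$ and $[\cdot]_b$ on this coset.

Assume first that $\mu_a\le\mu_b$. Rescale the coset so that $\mu_a=1$, and choose $z$ in it with $[z]_a=1$. Suppose that $w=z+u$, with $u\in U_\theta$, is slow at $b$. Then $[w]_\tau$ decreases on $[a,b]$, and
$$[w]_a\ge e^{\gamma L}[w]_b\ge e^{\gamma L}.$$
On the other hand,
$$2A^2[u]_a\le[u]_{a+h}\le A\big([w]_{a+h}+[z]_{a+h}\big)\le A\big([w]_a+e^h\big).$$
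Together with $[w]_a\le A(1+[u]_a)$, this gives $[w]_a\le2A+e^h$, contrary to the choice of $L$. So $U_\theta+\mathbb Rz$ is fast at $b$, which contradicts the constancy of $\beta_\theta$.

If $\mu_b\le\mu_a$, rescale and choose $z$ with $[z]_b=\mu_b=1$. Suppose that $w=z+u$, with $u\in S_\theta$, is fast at $a$. Then $[w]_b\ge e^{\gamma L}$, while the same estimates at the times $b$ and $b-h$ give $[w]_b\le2A+e^h$. So $S_\theta+\mathbb Rz$ is slow at $a$, which contradicts the constancy of $\alpha_\theta$. This proves (7).

*Step 3: the decomposition.* Put $V_{1/D}=S_{1/D}$. For any other $\theta$, put $V_\theta=S_\theta\cap U_{\theta^-}$, where $\theta^-$ is the next smaller element of $\mathcal E$. Nonzero vectors of $V_\theta$ have rate exactly $\theta$ on $[a,b]$. By (7), $\dim V_\theta\ge\alpha_\theta-\alpha_{\theta^-}$. Hence $\sum_\theta\dim V_\theta\ge\alpha_{1/2}=N$.

Let $z=\sum_\theta z_\theta$ with $z_\theta\in V_\theta$, and put $B=2AD$. For two distinct nonzero components, the logarithm of $|z_\theta|_\tau/|z_{\theta'}|_\tau$ is affine on $[a,b]$, with slope at least $2\gamma$ in absolute value. So this ratio lies in $[1/B,B]$ only on an interval of length at most $(\log B)/\gamma$.

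Take also $L>D^2(\log B)/\gamma$. Then, within distance $L$ of any $\tau\in[a,b]$, there is a time $\tau'\in[a,b]$ at which all these ratios lie outside $[1/B,B]$. At that time, $\mu=\max_\theta|z_\theta|_{\tau'}$ satisfies
$$\mu\le A\big(|z|_{\tau'}+D\mu/B\big),$$
so $\mu\le2A|z|_{\tau'}$. Moving from $\tau'$ to $\tau$ changes each gauge by a factor of at most $e^L$. Therefore
$$c\max_\theta|z_\theta|_\tau\le|z|_\tau\le C\max_\theta|z_\theta|_\tau\qquad(\tau\in[a,b]).$$
In particular, the sum of the $V_\theta$ is direct, and so it equals $\mathbb R^N$. The lemma now follows from (6), with $Q_\theta=\{z\in V_\theta:|z|_a\le1\}$. ∎

### Proof of Theorem 3

Constants depend only on the fixed parameters.

**Lower bound.** For a $(\Delta,\kappa)$-approximation,
$$c(\epsilon/\Delta)^{1/p}\le\rho(\epsilon)\le C\epsilon^{1/p}\qquad\text{for }\Delta\kappa^{-p}/p\le\epsilon\le\Delta/p.\tag{8}$$
The right inequality follows from $\Omega\ge R_p$. For the left one, use a rank-one $X$ with $\Delta R_p(X)=\epsilon$. In the variable $\tau=-\log\epsilon$, this range has length $p\log\kappa$.

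Put $\ell=p\log\kappa/(ND+1)$. If $\ell\ge L$, apply Lemma 3 to this range. For $z_\theta\in Q_\theta$ and scalars $x_\theta$, expand
$$P\Big(\sum_\theta x_\theta z_\theta\Big)=\sum_{|\nu|\le I}x^\nu P_\nu\big((z_\theta)_\theta\big).$$
Let $B_\nu$ be the maximum of $\|P_\nu\|_F$ on $\prod_\theta Q_\theta$, and put $\omega_\nu=\sum_\theta\nu_\theta\theta$. Apply (E) in the $D/2$ variables $x_\theta$. On $[a,a+\ell]$, it shows that $\rho(e^{-\tau})$ is comparable to
$$\max_\nu B_\nu e^{-\omega_\nu(\tau-a)},$$
with constants independent of $N$, $P$ and $g$.

Thus $\log\rho(e^{-\tau})+\tau/p$ is within $C$ of a convex piecewise linear function whose slopes have the form $1/p-\omega_\nu$. These slopes belong to a fixed finite set. They are nonzero by Corollary 1, because $I<I_\infty(p)$. A convex function is monotone on at least one half of its interval, so this one varies by at least $c\ell$. By (8), its variation is at most $C+(\log\Delta)/p$.

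Hence $\ell\le C\log\Delta$. This also holds when $\ell<L$, since $\Delta\ge\Delta_0$. As $N\ge1$, we conclude that $N\ge c(1+\log\kappa/\log\Delta)$.

**Upper bound.** Since $M<I_\infty(p)$, we have $2<q<D$. Let $q'$ and $D'$ be the conjugate exponents, so that $1<D'<q'<2$.

Put $\phi(x)=x^2+x^D$. Its convex conjugate $\phi^*(y)$ is comparable to $\min\{y^2,|y|^{D'}\}$. From $2\phi\le x\phi'\le D\phi$ we get
$$D'\le y(\phi^*)'(y)/\phi^*(y)\le2\qquad(y>0).$$
So $\eta(u)=e^{-q'u}\phi^*(e^u)$ has a finite integral $\eta_0$ over $\mathbb R$, and $\log\eta$ is $1$-Lipschitz.

Let $h=(\log\Delta)/(6q)$. As $h$ is bounded below, there is a constant $B$ with $\int_{-B}^B\eta\ge e^{-h}\eta_0$. Let $T$ be the least number with
$$e^{(q'-1)T}\ge q'e^{3h},\qquad de^{-T}\le(\Delta-\sqrt\Delta)\kappa^{-p}/p.\tag{9}$$
Then $J=\lceil(T+B)/h\rceil$ is $O(1+\log\kappa/\log\Delta)$. For $|j|\le J$, define
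$$w_j=\frac{he^{-h-jhq'}}{q'\eta_0},\qquad\phi_j(x)=w_j\,\phi\!\left(\frac{x}{w_je^{jh}}\right).$$
Since $\phi_j^*(y)=w_j\phi^*(e^{jh}y)$, we have for $y>0$
$$\chi(y):=\sum_j\phi_j^*(y)=\frac{y^{q'}}{q'}\cdot\frac{e^{-h}}{\eta_0}\sum_jh\,\eta(\log y+jh).$$
Each $h\eta(u)$ is within a factor $e^h$ of $\int_u^{u+h}\eta$. Hence
$$\chi(y)\le\frac{y^{q'}}{q'}\quad(y\ge0),\qquad\chi(y)\ge e^{-3h}\frac{y^{q'}}{q'}\quad(e^{-T}\le y\le e^T).\tag{10}$$

The infimal convolution $\psi(x)=\min\{\sum_j\phi_j(x_j):\sum_jx_j=x\}$ is finite and convex, with conjugate $\chi$. So $\psi(x)=\sup_{y\ge0}(xy-\chi(y))$ for $x\ge0$. For $0\le x\le1$, we bound $xy-\chi(y)$ on three ranges:

- For $y\le e^{-T}$, it is at most $e^{-T}$.
- For $e^{-T}\le y\le e^T$, it is at most $e^{3h(q-1)}x^q/q$, by (10).
- For $y\ge e^T$, it is at most $0$. Indeed, convexity, (9) and (10) give $\chi(y)/y\ge\chi(e^T)/e^T\ge1$.

Therefore
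$$\psi(x)\le\sqrt\Delta\,x^q/q+e^{-T}\qquad(0\le x\le1).\tag{11}$$

Now take the factor sizes of Proposition 1, and define
$$P=X_1\cdots X_{M-1}\sum_{|j|\le J}Z_j,\qquad g=\frac12\sum_{i<M}\|X_i\|_F^2+\sum_{|j|\le J}\sum_l\phi_j(\sigma_l(Z_j)).$$
The penalty on $Z_j$ is a positive combination of $R_2$ and $R_D$. So $g$ is a coercive convex polynomial of degree $D$ in $O(J)$ variables.

For any matrix $Y$, von Neumann's trace inequality, Fenchel's inequality and (10) give
$$\sum_{j,l}\phi_j(\sigma_l(Z_j))\ge\Big\langle Y,\sum_jZ_j\Big\rangle-R_{q'}(Y).$$
The supremum of the right side over $Y$ is $R_q(\sum_jZ_j)$. So $\Omega\ge R_p$ by Proposition 1 and (2).

Finally, let $\operatorname{rank}X\le d$ and $1/\kappa\le\|X\|_{S_p}\le1$. Take the optimal factorization of Proposition 1 for the exponents $(2,\dots,2,q)$. Its last factor has at most $d$ nonzero singular values, each at most $1$. Split these optimally among the $Z_j$, keeping the singular vectors. By (11) and (9),
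$$\Omega(X)\le\sqrt\Delta\,R_p(X)+de^{-T}\le\Delta R_p(X).\qquad∎$$
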